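# Correlated Rounding of Uniform Matroids by Halving

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Di Castro, Karnin, Lewin-Eytan, Naor and Schwartz proved that any number of points in uniform matroid polytopes over $k$ elements can be rounded together, with exact marginals, so that expected $\ell_1$ distances grow by a factor of $O(\log k)$. We give a short, self-contained proof by induction: add the coordinates in pairs, round the sums, and split each rounded sum in two. The proof rests on one lemma about two real numbers, whose only estimate takes one line. It gives the factor $2\lceil\log_2 k\rceil+1$, and the same approximation ratio for metric multi-labeling.

**Keywords and phrases** dependent rounding, correlated sampling, uniform matroids, metric multi-labeling

## 1 Introduction

Randomized rounding [9] replaces a fractional vector by a random integral vector with the same mean. Dependent rounding does so while also obeying a hard constraint, such as a limit on the number of ones [10]. Chen et al. [4] asked for more: many points are to be rounded at once, and points that are close must remain close in expectation. They named this task *correlated randomized dependent rounding*.

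Their motivation was the *metric multi-labeling* (MML) problem. An instance consists of a graph $(V,E)$ with edge weights $s(u,v)\ge 0$, labels $K=\{1,\dots,k\}$, real costs $c(v,\ell)$, and integer bounds $b_v\ge1$. A solution gives each node $v$ a vector $\mathbf z^v\in\{0,1\}^k$ with $1\le\|\mathbf z^v\|_1\le b_v$. Writing $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, the cost to be minimized is

$$
\sum_{v\in V}\sum_{\ell\in K}\Big(c(v,\ell)^+z^v_\ell+c(v,\ell)^-(1-z^v_\ell)\Big)+\sum_{(u,v)\in E}s(u,v)\,\|\mathbf z^u-\mathbf z^v\|_1 . \tag{1}
$$

We reprove the main theorem of [4], and its consequence for MML, with an explicit factor.

▶ **Theorem 1.** *For $i=1,\dots,n$, let $M_i$ be the uniform matroid of rank $b_i$ on $K$, and let $\mathbf y^i\in[0,1]^k$ satisfy $\|\mathbf y^i\|_1\le b_i$. With $O(nk)$ arithmetic operations one can sample $\mathbf z^1,\dots,\mathbf z^n\in\{0,1\}^k$ such that, for all $i$ and $j$:*

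1. *$\mathbf z^i$ is always the indicator of an independent set of $M_i$;*
2. *$\mathbb E[\mathbf z^i]=\mathbf y^i$;*
3. *$\mathbb E\,\|\mathbf z^i-\mathbf z^j\|_1\le(2\lceil\log_2k\rceil+1)\,\|\mathbf y^i-\mathbf y^j\|_1$.*

▶ **Theorem 2.** *MML has a randomized $(2\lceil\log_2k\rceil+1)$-approximation whose output is always feasible.*

We next explain where the simplification comes from. The proof in [4] runs Srinivasan's rounding [10] up a binary tree with shared thresholds. Each node fixes one label and passes another, still fractional, to its parent. Two runs may therefore reach the same node holding different labels and having fixed different ones. To control this, the proof reduces to inputs that differ by a tiny $\varepsilon$ in one coordinate, and isolates the path from that coordinate to the root. It then studies the joint law of the two runs, to show that each node of the path adds at most $2\varepsilon$ to their expected distance. That computation is omitted from [4].

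We keep the tree and the additive loss of 2 per level, but prove a more general statement that serves as its own induction hypothesis: we round arbitrary *real* vectors to *integer* vectors. The vector of pair sums is then an instance of half the size, and it remains to split an integer between two coordinates. Our key lemma bounds the loss in this step for **every** joint distribution of the integers that the two runs receive. Nothing about the history of the runs needs to be known. Thus there are no travelling labels, no distinguished path, and no reduction to nearby inputs. The lemma itself is short because a square has only one pair of incomparable corners.

We close with related work and credit. The sampler is not new. Our splitting probabilities are those used in [4, 10], known in survey sampling as the pivotal method of Deville and Tillé [7]. Passing rounded totals down a tree is the idea of the tree-based branching algorithm of Crisan and Lyons [6], which rounds a single vector. Chromy [5] similarly rounds prefix totals, and Chauvet [3] showed that this is equivalent to ordered pivotal sampling. Our contribution is the distance analysis, namely part 2 of Lemma 4 and the induction it permits.

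Naor et al. [8, Proposition 2.3] state the factor $2\lceil\log_2 k\rceil$ for the algorithm of [4] and supply a full proof in their Appendix B. They too reduce to infinitesimal changes of one coordinate [8, Observation 2.4]. We have not seen that appendix, so the comparison above is with the argument as laid out in [4].

Bounds stronger than Theorem 1 are now known, by longer arguments, and we do not reprove them. Using the algorithm of [4] as a subroutine, [8] obtains a factor logarithmic in the rank. Anari, Haqi and Ma [1] derived a constant factor from a conjectured covariance inequality for maximum-entropy distributions, and Cesari and Colomboni [2] proved that inequality.

## 2 Preliminaries

A random integer $X$ is a *rounding* of a real number $x$ if $\mathbb E[X]=x$ and $X\in\{\lfloor x\rfloor,\lceil x\rceil\}$ always. A *threshold* is a uniform random number in $[0,1)$. If $\theta$ is a threshold, then $\lfloor x+\theta\rfloor$ is a rounding of $x$, since it exceeds $\lfloor x\rfloor$ exactly when $\theta\ge1-(x-\lfloor x\rfloor)$.

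Ordered roundings lose nothing in distance.

▶ **Observation 3.** *If $X$ and $X'$ are roundings of $x$ and $x'$, and $X\le X'$ always, then $\mathbb E|X-X'|=\mathbb E[X'-X]=|x-x'|$.*

## 3 Correlated Rounding by Halving

The building block turns a rounding $N$ of $x_1+x_2$ into roundings of $x_1$ and $x_2$. It rounds both numbers down and then hands out the $m\in\{0,1,2\}$ remaining units.

---

**Algorithm 1** Split$(x_1,x_2,N,\theta)$

1. Let $f_t=x_t-\lfloor x_t\rfloor$ for $t=1,2$, and let $m=N-\lfloor x_1\rfloor-\lfloor x_2\rfloor$.
2. Let $q_1=\min\{f_1,1-f_2\}$, $q_2=\min\{f_2,1-f_1\}$, and $p=q_1/(q_1+q_2)$, where $0/0=0$.
3. Return

$$
(\lfloor x_1\rfloor,\lfloor x_2\rfloor)+
\begin{cases}
(0,0)&\text{if } m=0,\\
(1,0)&\text{if } m=1\text{ and }\theta<p,\\
(0,1)&\text{if } m=1\text{ and }\theta\ge p,\\
(1,1)&\text{if } m=2.
\end{cases}
$$

---

▶ **Lemma 4.** *Let $\mathbf x,\mathbf x'\in\mathbb R^2$. Let $N$ and $N'$ be roundings of $x_1+x_2$ and $x_1'+x_2'$, with any joint distribution, and let $\theta$ be a threshold independent of $(N,N')$. Put $\mathbf X=\mathrm{Split}(x_1,x_2,N,\theta)$ and $\mathbf X'=\mathrm{Split}(x_1',x_2',N',\theta)$. Then:*

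1. *$X_1+X_2=N$, and $X_t$ is a rounding of $x_t$ for $t=1,2$.*
2. *$\mathbb E\,\|\mathbf X-\mathbf X'\|_1\le\mathbb E|N-N'|+2\,\|\mathbf x-\mathbf x'\|_1$.*

**Proof.** *Part 1.* The sum is $N$ by construction. Since $m$ is a rounding of $f_1+f_2\in[0,2)$, the probability that $m=2$ is $w=(f_1+f_2-1)^+$. Note that $q_t=f_t-w$. Hence

$$
\Pr[m=1]=\mathbb E[m]-2w=q_1+q_2 ,
$$

and coordinate $t$ receives a unit with probability $w+q_t=f_t$. An integral coordinate never receives one: in that case $m\le1$, and if $m=1$ then $p\in\{0,1\}$ sends the unit to the other coordinate.

*Part 2.* Let $\delta=\|\mathbf x-\mathbf x'\|_1$, and mark the quantities of the second call by primes.

Suppose first that the integer parts of $\mathbf x$ and $\mathbf x'$ differ, say $\lfloor x_t\rfloor<\lfloor x_t'\rfloor$. Then $X_t\le X_t'$ always, so $\mathbb E|X_t-X_t'|\le\delta$ by Observation 3. The other coordinates are $N-X_t$ and $N'-X_t'$. Therefore $\|\mathbf X-\mathbf X'\|_1\le|N-N'|+2|X_t-X_t'|$, and the claim follows.

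Otherwise $\mathbf X$ and $\mathbf X'$ are corners of the same unit square. If they are comparable coordinatewise, their distance is exactly $|N-N'|$. If not, their distance is 2, and this requires that $m=m'=1$ and that $\theta$ lie between $p$ and $p'$. By the independence of $\theta$, this event has probability at most

$$
(q_1+q_2)\,|p-p'|=\big|(1-p')q_1-p'q_2\big|=\big|(1-p')(q_1-q_1')-p'(q_2-q_2')\big|\le\delta .
$$

The two equalities use $(q_1+q_2)p=q_1$ and $(1-p')q_1'=p'q_2'$. The inequality uses $|q_t-q_t'|\le\delta$, which holds because each argument of the minimum defining $q_t$ changes by at most $\delta$. So incomparable outcomes contribute at most $2\delta$ to the expected distance. ◀

The full algorithm applies to real vectors whose length $k$ is a power of two. Independent thresholds $\theta_0,\dots,\theta_{k-1}$ are drawn once and used for all inputs. A call on a vector of length $h$ reads only $\theta_0,\dots,\theta_{h-1}$.

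---

**Algorithm 2** Round$(\mathbf y)$

1. If $\mathbf y$ has length 1, return $\lfloor y_1+\theta_0\rfloor$. Otherwise let $2h$ be its length.
2. Let $\bar{\mathbf y}=(y_1+y_2,\ \dots,\ y_{2h-1}+y_{2h})$ and $\mathbf N=\mathrm{Round}(\bar{\mathbf y})$.
3. For $\ell=1,\dots,h$, let $(z_{2\ell-1},z_{2\ell})=\mathrm{Split}(y_{2\ell-1},y_{2\ell},N_\ell,\theta_{h+\ell-1})$.
4. Return $\mathbf z$.

---

▶ **Lemma 5.** *Let $\mathbf y,\mathbf y'\in\mathbb R^{2^d}$, $\mathbf z=\mathrm{Round}(\mathbf y)$ and $\mathbf z'=\mathrm{Round}(\mathbf y')$. Then:*

1. *Each $z_\ell$ is a rounding of $y_\ell$, and $\sum_\ell z_\ell=\lfloor\theta_0+\sum_\ell y_\ell\rfloor$.*
2. *$\mathbb E\,\|\mathbf z-\mathbf z'\|_1\le(2d+1)\,\|\mathbf y-\mathbf y'\|_1$.*

**Proof.** We use induction on $d$. For $d=0$, the output $\lfloor y_1+\theta_0\rfloor$ is a rounding of $y_1$ and is nondecreasing in $y_1$, so Observation 3 applies.

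Let $d\ge1$. By induction, the entries of $\mathbf N$ and $\mathbf N'$ are roundings of the pair sums. The thresholds of step 3 are independent of $(\mathbf N,\mathbf N')$, so Lemma 4 applies to every pair. Its first part shows that each $z_\ell$ is a rounding of $y_\ell$ and that $\mathbf z$ has the same sum as $\mathbf N$, which proves part 1. Summing its second part over the pairs gives

$$
\mathbb E\,\|\mathbf z-\mathbf z'\|_1\le\mathbb E\,\|\mathbf N-\mathbf N'\|_1+2\|\mathbf y-\mathbf y'\|_1\le(2d-1)\|\bar{\mathbf y}-\bar{\mathbf y}'\|_1+2\|\mathbf y-\mathbf y'\|_1 .
$$

Part 2 follows, since $\|\bar{\mathbf y}-\bar{\mathbf y}'\|_1\le\|\mathbf y-\mathbf y'\|_1$. ◀

**Proof (of Theorem 1).** Pad each $\mathbf y^i$ with zeros to length $2^d$, where $d=\lceil\log_2k\rceil$, and let $\mathbf z^i=\mathrm{Round}(\mathbf y^i)$. By part 1 of Lemma 5, the padding stays zero and can be dropped, leaving a vector in $\{0,1\}^k$ with mean $\mathbf y^i$. Its sum is at most $\lfloor\theta_0+b_i\rfloor=b_i$, so it is independent in $M_i$. Part 2 of Lemma 5 is the distance bound.

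Each point needs $2^d-1<2k$ calls to Split, hence $O(k)$ arithmetic operations. For rational inputs, thresholds are only compared with rationals of polynomial length. Revealing their bits on demand therefore gives an exact implementation in expected polynomial time. ◀

## 4 $O(\log k)$-Approximation for MML

The deduction is the one in [4], and we include it for completeness.

**Proof (of Theorem 2).** Minimize (1) over fractional vectors $\mathbf y^v\in[0,1]^k$ with $1\le\sum_\ell y^v_\ell\le b_v$. With one auxiliary variable for each absolute value this is a linear program, and its value is at most the optimum of the instance.

Round the vectors $\mathbf y^v$ as in the proof of Theorem 1. Node $v$ receives $\lfloor\theta_0+\sum_\ell y^v_\ell\rfloor$ labels, a number between $1$ and $b_v$, so the solution is feasible. The first sum in (1) is nonnegative and affine, and its expectation equals its fractional value. The expectation of the second sum is at most $2\lceil\log_2k\rceil+1$ times its fractional value. ◀
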